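\documentclass[a4paper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\bm}{\boldsymbol}
\newcommand{\E}[1]{{\mathcal{E}}\left\{#1\right\}}
\newcommand{\Tr}[1]{{\mathrm{Tr}}\{#1\}}
\newcommand{\Real}[1]{{\mathrm{Re}}\left[#1\right]}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\opH}{\mathcal{H}}
\newcommand{\opL}{\mathcal{L}}
\newcommand{\opD}{\mathcal{D}}
\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\mut}{\bm{\mu}_{t}}
\newcommand{\z}{\bm{z}}
\newcommand{\Fg}{F_{\text{\tiny{Gaussian}}}}

\begin{document}
\title{On the least favourable elliptically contoured distributions for the Cram\'{e}r-Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information matrix (FIM) of elliptically contoured (EC) data depends on the density generator through two scalar factors, one for the mean and one for the covariance. Each factor has a known lower limit, but the two limits cannot be approached together. We determine which EC distribution with given mean and covariance yields the largest Cram\'{e}r-Rao bound for a parameter that enters both. This distribution is unique, never Gaussian and always compound-Gaussian. It belongs to a one-parameter family built from the ground state of a one-dimensional Schr\"{o}dinger operator. The family traces the exact trade-off between the two factors, and it provides a minimax M-estimator when the generator is unknown. Student and generalized Gaussian distributions are compared with the optimum.
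\end{abstract}

\section{Introduction}
A design based on the Cram\'{e}r-Rao bound (CRB) is safest when the bound is computed for the worst distribution that the data may follow. Consider snapshots $\bm{x}_{1},\ldots,\bm{x}_{T}\in\mathbb{C}^{M}$ whose means $\mut$ and common covariance matrix $\mSigma$ depend on a real parameter vector $\vtheta$. Besson and Abramovich \cite{Besson13} extended the Slepian-Bangs formula for the Fisher information matrix (FIM) to two elliptically contoured (EC) models of such data. Both of their expressions can be arranged as
\begin{equation}\label{FIM}
\bm{F}(g)=a\,\bm{A}+b\,\bm{B}+c\,\bm{C}.
\end{equation}
The positive semidefinite matrices $\bm{A}$, $\bm{B}$ and $\bm{C}$ account for the mean, the shape of $\mSigma$ and its scale, and their sum is the Gaussian FIM. The density generator $g$ enters only through the factors $a$, $b$ and $c$. Since $b$ is an increasing affine function of $c$, there are really two factors.

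So far, these factors have been bounded one at a time. One has $a\geq1$, so the Gaussian distribution is least favourable for parameters of the mean \cite{Stoica11,Abeida19}. For parameters of the covariance it is not: the infimum $c=0$ is approached by generalized Gaussian distributions of vanishing exponent \cite{Delmas26a}. The recent study \cite{Delmas26b} lists these two separate inequalities as the only general properties of the factors. They do not identify the worst case when one parameter enters both the mean and the covariance, as does the direction of a source with a steady and a fluctuating component.

In this paper, we ask how the two factors constrain each other, and which generator is then least favourable. We construct a family of generators $g_{\kappa}$, $\kappa>0$, which minimize $c$ for each value of $a$. This gives all possible pairs $(a,c)$, see \eqref{range}, and shows that a small $c$ forces $a$ to be exponentially large in $c^{-1/2}$. The largest CRB follows in \eqref{Fmin}, and a minimax estimator in \eqref{minimax}. All these quantities are obtained from the lowest eigenvalue of one ordinary differential operator.

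\section{A brief review of the FIM for EC distributions}
We recall here the models of \cite{Besson13} and the few properties needed later. Let $\z_{t}=\mSigma^{-1/2}(\bm{x}_{t}-\mut)$. The two models are
\begin{enumerate}
\item the EMS model, where the $\z_{t}$ are independent with density proportional to $g(\|\z\|^{2})$. In this case we set $N=M$.
\item the EVS model, where the vector obtained by stacking the $\z_{t}$ has density proportional to $g(\|\z\|^{2})$. In this case we set $N=MT$.
\end{enumerate}
In both, $\Q=\|\z\|^{2}$ has density proportional to $q^{N-1}g(q)$. Generators that differ by a constant factor are identified. We call $g$ \emph{regular} if $\psi=\sqrt{g}$ is nonzero, locally absolutely continuous on $(0,\infty)$, and
\begin{equation}\label{I}
I_{0}=\int_{0}^{\infty}\!q^{N-1}\psi^{2},\quad
I_{1}=\int_{0}^{\infty}\!q^{N}\psi^{2},\quad
I_{2}=4\int_{0}^{\infty}\!q^{N}\psi'^{2},\quad
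I_{3}=4\int_{0}^{\infty}\!q^{N+1}\psi'^{2}
\end{equation}
are finite. Each $\sqrt{I_{i}}$ is a seminorm in $\psi$. With $\phi=g'/g$, evaluated at $\Q$ inside expectations, the ratios $I_{1}/I_{0}$, $I_{2}/I_{0}$ and $I_{3}/I_{0}$ equal $\E{\Q}$, $\E{\Q\phi^{2}}$ and $\E{\Q^{2}\phi^{2}}$. Regularity thus means finite covariance and finite information, and it is assumed throughout. We define
\begin{equation}\label{abc}
a=\frac{\E{\Q}\E{\Q\phi^{2}}}{N^{2}},\qquad
b=\frac{\E{\Q^{2}\phi^{2}}}{N(N+1)},\qquad
c=(N+1)b-N.
\end{equation}
These numbers are unchanged by a rescaling $g(q)\mapsto g(sq)$. We call $g$ \emph{normalized} if $\E{\Q}=N$, which means that $\mSigma$ is the covariance matrix.

Let $\bm{m}_{tj}=\mSigma^{-1/2}\partial\mut/\partial\theta_{j}$ and $\bm{H}_{j}=\mSigma^{-1/2}(\partial\mSigma/\partial\theta_{j})\mSigma^{-1/2}$, and let $\bm{H}_{j}^{0}=\bm{H}_{j}-M^{-1}\Tr{\bm{H}_{j}}\bm{I}_{M}$. For normalized $g$, splitting off the traces in the two formulas of \cite{Besson13} gives \eqref{FIM} with
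\begin{equation}\label{ABC}
A_{jk}=2\sum_{t=1}^{T}\Real{\bm{m}_{tj}^{H}\bm{m}_{tk}},\quad
B_{jk}=T\,\Tr{\bm{H}_{j}^{0}\bm{H}_{k}^{0}},\quad
C_{jk}=\frac{T}{M}\Tr{\bm{H}_{j}}\Tr{\bm{H}_{k}}.
\end{equation}

Because $I_{0}$ and $I_{1}$ are finite, $q^{N}g(q)\to0$ along some sequence tending to $0$, and $q^{N+1}g(q)\to0$ along some sequence tending to $\infty$. All integrations by parts in $q$ are performed along these sequences. One of them gives $\E{\Q\phi}=-N$, so that $Nc$ is the variance of $\Q\phi$. The Cauchy-Schwarz inequality then gives $a\geq1$, with equality only for Gaussian data.

Finally, the data are compound-Gaussian when $g$ is a positive mixture of exponentials, i.e., when $\z=\sqrt{\tau}\,\bm{n}$ with $\bm{n}$ standard Gaussian and independent of the texture $\tau$. In this case \cite{Delmas26b}
\begin{equation}\label{posterior}
-\phi(\Q)=\E{\tau^{-1}\,|\,\z}.
\end{equation}
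As $\Q/\tau$ has variance $N$, it follows that $c\leq1$, with equality only for constant $\tau$.

\section{A family of extremal density generators}\label{sec:family}
The minimization of Fisher information over a class of densities goes back to Huber \cite{Huber64}. Describing a trade-off curve by a family of ground states is a standard method for uncertainty relations \cite{Sorensen01,Busch16}. Here we must also show that the minimizer is compound-Gaussian, so we look for its square root directly as a mixture of Gaussian functions. This is analogous to the correspondence between quadratic spin Hamiltonians and hyperbolic potentials \cite{Razavy80,Ulyanov92}. Sections \ref{sec:family} and \ref{sec:tradeoff} hold for any real $N\geq1$, and hence cover real data of dimension $2N$ as well.

For $\kappa>0$, consider the operator
\begin{equation}\label{H}
\opH=-4\frac{d^{2}}{dy^{2}}+\kappa^{2}\sinh^{2}y+2(N-1)\kappa\cosh y
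\end{equation}
on $L^{2}(\mathbb{R})$. Its potential is non-negative and tends to infinity. Therefore its lowest eigenvalue is isolated and simple, is the minimum of the Rayleigh quotient, and has a positive eigenfunction $\chi$ \cite[Ch.~XIII]{Reed78}. We denote this eigenvalue by $N\lambda(\kappa)$. The quadratic form of $\opH$ is polynomial in $\kappa$ on a fixed domain, so $\lambda$ is real-analytic on $(0,\infty)$ \cite[Ch.~VII, \S4]{Kato76}. Let
\begin{equation}\label{psi}
e_{y}(q)=\exp\left\{\tfrac{1}{2}(Ny-qe^{y})\right\},\quad
w(y)=e^{-\frac{\kappa}{2}\cosh y},\quad
\psi_{\kappa}(q)=\int_{\mathbb{R}}e_{y}(q)\,w(y)\chi(y)\,dy.
\end{equation}
For $\psi=e_{y}$, the integrals $I_{0}$ and $I_{3}$ do not depend on $y$, while $I_{1}\propto e^{-y}$ and $I_{2}\propto e^{y}$. Since $w$ decays faster than any exponential, Minkowski's inequality shows that $\psi_{\kappa}^{2}$ is regular, and \eqref{psi} can be differentiated under the integral sign for $q\geq0$. Both $\psi_{\kappa}$ and $\psi_{\kappa}^{2}$ are non-degenerate positive mixtures of exponentials. Hence $\psi_{\kappa}^{2}$ is compound-Gaussian and strictly log-convex. Its logarithmic derivative $h=2\psi_{\kappa}'/\psi_{\kappa}$ is negative, increasing and finite at $0$, and therefore bounded.

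Let us first show that $\psi_{\kappa}$ is an eigenfunction of
\begin{equation}\label{L}
\opL=-4q^{1-N}\frac{d}{dq}\,q^{N}(q+\kappa)\frac{d}{dq}+\kappa q-N^{2}.
\end{equation}
Conjugating $\opH$ by $w$ gives
\begin{equation}\label{D}
\opD=w^{-1}\opH w=-4\frac{d^{2}}{dy^{2}}+4\kappa\sinh y\,\frac{d}{dy}+2N\kappa\cosh y.
\end{equation}
With $\zeta=qe^{y}$, we have $\partial_{q}e_{y}=-\frac{1}{2}e^{y}e_{y}$ and $\partial_{y}e_{y}=\frac{1}{2}(N-\zeta)e_{y}$. Applying $\opL$ in $q$ and $\opD$ in $y$, we find
\begin{equation}\label{intertwine}
\opL e_{y}(q)=\left[2\zeta-(N-\zeta)^{2}+2N\kappa e^{y}-2\kappa\zeta\sinh y\right]e_{y}(q)=\opD e_{y}(q).
\end{equation}
For fixed $q$, the function $y\mapsto w(y)e_{y}(q)$ and its derivatives decay faster than any exponential, so it lies in the domain of $\opH$. By self-adjointness,
\begin{equation}
\opL\psi_{\kappa}(q)=\int_{\mathbb{R}}\opH\left[w\,e_{y}(q)\right]\chi\,dy=N\lambda(\kappa)\,\psi_{\kappa}(q).
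\end{equation}
Dividing by $\psi_{\kappa}$ turns this into
\begin{equation}\label{Riccati}
-2q^{1-N}\left[q^{N}(q+\kappa)h\right]'=q(q+\kappa)h^{2}-\kappa q+N^{2}+N\lambda(\kappa).
\end{equation}
Since $h'\geq0$, the left-hand side is at most $2[(N+1)q+N\kappa]\,|h(0)|$, whence
\begin{equation}\label{growth}
q(q+\kappa)h^{2}(q)\leq\mathrm{const}\times(1+q).
\end{equation}

Now let $g$ be any regular generator. By \eqref{growth}, $\E{\Q(\Q+\kappa)h^{2}}$ is finite. We multiply \eqref{Riccati} by $q^{N-1}g$ and integrate by parts. The boundary terms vanish because $h$ is bounded, and we get
\begin{equation*}
2\E{\Q(\Q+\kappa)h\phi}=\E{\Q(\Q+\kappa)h^{2}}-\kappa\E{\Q}+N^{2}+N\lambda(\kappa).
\end{equation*}
Completing the square yields
\begin{equation}\label{identity}
c+2\kappa K-\lambda(\kappa)=\frac{1}{N}\E{\Q(\Q+\kappa)(\phi-h)^{2}},\qquad
K=\frac{\E{\Q}+\E{\Q\phi^{2}}}{2N}.
\end{equation}
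One has $K\geq\sqrt{a}$, with equality exactly when $\E{\Q}=\E{\Q\phi^{2}}$, and this can always be arranged by rescaling $g$. The right-hand side of \eqref{identity} vanishes exactly when $2\psi'=h\psi$ almost everywhere, i.e., when $\psi\propto\psi_{\kappa}$. We have thus proved the following \textbf{sharp inequality between the corrective factors}: for every regular $g$ and every $\kappa>0$,
\begin{equation}\label{main}
c+2\kappa\sqrt{a}\geq\lambda(\kappa),
\end{equation}
with equality if and only if $g$ is a rescaling of $\psi_{\kappa}^{2}$.

Let $a_{\kappa}$ and $c_{\kappa}$ be the factors of $\psi_{\kappa}^{2}$. For this generator, \eqref{identity} and \eqref{main} force $K=\sqrt{a_{\kappa}}$, so that $\E{\Q}=N\sqrt{a_{\kappa}}$. Its normalized version is therefore
\begin{equation}\label{gkappa}
g_{\kappa}(q)=\psi_{\kappa}^{2}\left(\sqrt{a_{\kappa}}\,q\right),\qquad\phi_{\kappa}=g_{\kappa}'/g_{\kappa}.
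\end{equation}
For any normalized $g$, applying \eqref{identity} to $g(q/\sqrt{a_{\kappa}})$ gives the form that we will use for the CRB:
\begin{equation}\label{identity2}
c-c_{\kappa}+\frac{\kappa}{\sqrt{a_{\kappa}}}(a-a_{\kappa})=\frac{1}{N}\E{\left(\Q^{2}+\frac{\kappa}{\sqrt{a_{\kappa}}}\Q\right)(\phi-\phi_{\kappa})^{2}}.
\end{equation}

We note that the substitution $q=-\kappa r^{2}$ turns $\opL+N^{2}$ into $\nabla\cdot(1-r^{2})\nabla-\kappa^{2}r^{2}$, acting on radial functions in dimension $2N$. Hence $\psi_{\kappa}$ solves Slepian's generalized prolate spheroidal equation \cite{Slepian64} at imaginary radius.

\section{The trade-off between the corrective factors}\label{sec:tradeoff}
We now show that \eqref{main} is, apart from the Gaussian endpoint, the only constraint on $(a,c)$. We need the behaviour of $\lambda$ at both ends of its domain.

For large $\kappa$, let $p\in(0,N)$ solve $p(p+1)=4\kappa(N-p)$ and let $f(y)=\cosh^{-p}(y/2)$. From \eqref{D},
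\begin{equation*}
\opD f/f=2N\kappa+p+p(p+1)\left[\sinh^{2}(y/2)-\tanh^{2}(y/2)\right]\geq2N\kappa+p.
\end{equation*}
Since $N\lambda\int\chi wf=\int\chi w\,\opD f$ and $\chi>0$, we get $N\lambda\geq2N\kappa+p$. Moreover $N-p\leq N(N+1)/(4\kappa)$. Using \eqref{main} with Gaussian data for the upper bound, we obtain, for all $\kappa>0$,
\begin{equation}\label{large}
2\kappa+1-\frac{N+1}{4\kappa}\leq\lambda(\kappa)\leq2\kappa+1.
\end{equation}
For small $\kappa$, let $\ell=\log(1/\kappa)$ and $y=\ell x$. Then $\ell^{2}\opH$ equals $-4d^{2}/dx^{2}$ plus a non-negative potential. For each $\epsilon>0$, this potential tends uniformly to $0$ on $|x|\leq1-\epsilon$ and to $\infty$ on $|x|\geq1+\epsilon$. Comparison with square wells shows that the lowest eigenvalue tends to the Dirichlet eigenvalue on $[-1,1]$, which is $\pi^{2}$. Hence
\begin{equation}\label{small}
\lambda(\kappa)\sim\frac{\pi^{2}}{N\log^{2}\kappa},\qquad\kappa\to0.
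\end{equation}

By \eqref{main}, $\lambda$ is the minimum of the affine functions $\kappa\mapsto c+2\kappa\sqrt{a}$. It is therefore concave, and the line associated with $g_{\kappa}$ is its tangent at $\kappa$:
\begin{equation}\label{param}
a_{\kappa}=\tfrac{1}{4}\lambda'(\kappa)^{2},\qquad c_{\kappa}=\lambda(\kappa)-\kappa\lambda'(\kappa).
\end{equation}
From \eqref{large} and \eqref{small}, $\lambda'(\infty)=2$ and $\lambda'(0^{+})=\infty$. Being analytic, $\lambda'$ is then strictly decreasing, so $\kappa\mapsto a_{\kappa}$ is a decreasing bijection from $(0,\infty)$ onto $(1,\infty)$. For a given $a>1$, the least possible value of $c$ is consequently
\begin{equation}\label{cstar}
c^{\star}(a)=\max_{\kappa>0}\left[\lambda(\kappa)-2\kappa\sqrt{a}\right].
\end{equation}
This function is decreasing. Among normalized generators, it is reached only by the $g_{\kappa}$ with $a_{\kappa}=a$.

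It remains to realize any pair $(a_{0},c_{0})$ with $a_{0}=a_{\kappa}$ and $c_{0}>c_{\kappa}$. We regard $a$, $c$ and $K$ as functions of $\psi$, which are continuous for the seminorms \eqref{I}. We begin by building a path of positive functions $\psi^{(s)}$, $0\leq s\leq1$, such that
\begin{equation}\label{path}
a(\psi^{(s)})<a_{0}\ \text{ for all } s,\qquad c(\psi^{(0)})<c_{0}<c(\psi^{(1)}).
\end{equation}
An integration by parts gives $K-1=(2NI_{0})^{-1}\int q^{N}(2\psi'+\psi)^{2}$. Adding $ue_{0}=ue^{-q/2}$ to $\psi_{\kappa}$, with $u>0$, leaves this integral unchanged and increases $I_{0}$. Hence $\sqrt{a}\leq K<\sqrt{a_{0}}$ for $\psi_{\kappa}+ue_{0}$, while $c$ tends to $c_{\kappa}$ as $u\to0$ and to $1$ as $u\to\infty$. This provides \eqref{path} when $c_{0}<1$.

When $c_{0}\geq1$, we fix a small $u$ and take $\psi^{(s)}=\psi_{\kappa}+ue_{0}+s\delta\omega_{R}$. Here $\omega_{R}(q)=R^{-N/2}\omega(q-R)$, and $\omega\geq0$ is a smooth bump supported in $[0,1]$. As $R\to\infty$, the integrals $I_{0}$, $I_{1}$, $I_{2}$ of $\omega_{R}$ stay bounded and $I_{3}$ tends to infinity. Choosing $\delta$ small and then $R$ large gives \eqref{path} again.

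Next, consider $\psi^{(s)}+\epsilon e_{-y}$ for $y\geq0$. The integrals $I_{0}$ and $I_{3}$ of $e_{-y}$ are constant. For small $\epsilon>0$, the inequalities on $c$ in \eqref{path} therefore persist for all $y$, and the inequality on $a$ persists at $y=0$. As $y\to\infty$, we have $I_{1}(e_{-y})\to\infty$ and $I_{2}(e_{-y})\to0$, so $a\to\infty$ uniformly in $s$. On a large rectangle in $(s,y)$, the continuous function $c-c_{0}$ thus has opposite signs on one pair of opposite sides, and $a-a_{0}$ on the other pair. By the Poincar\'{e}-Miranda theorem \cite{Kulpa97}, they have a common zero. When $c_{0}<1$, the function so obtained is a positive mixture of exponentials. We arrive at \textbf{the set of all possible corrective factors}:
\begin{equation}\label{range}
\{(1,1)\}\cup\left\{(a,c):\ a>1,\ c\geq c^{\star}(a)\right\}.
\end{equation}
Compound-Gaussian distributions realize exactly the point $(1,1)$ and the points of \eqref{range} with $c<1$.

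The boundary has a simple form at both ends. Inserting \eqref{large} in \eqref{main} and optimizing over $\kappa$ gives, for every regular generator,
\begin{equation}\label{explicit}
1-c\leq\sqrt{2(N+1)(\sqrt{a}-1)}\leq\sqrt{(N+1)(a-1)}.
\end{equation}
For large $a$, the choice $\kappa=a^{-1/2}\log^{-3}a$ in \eqref{cstar} bounds $c^{\star}(a)$ from below. The maximizing $\kappa$ satisfies $2\kappa\sqrt{a}\leq\lambda(\kappa)\leq2\kappa+1$, so $\kappa\leq a^{-1/2}$ and $c^{\star}(a)\leq\lambda(a^{-1/2})$ when $a\geq4$. By \eqref{small} the two bounds agree, and
\begin{equation}\label{loglaw}
c^{\star}(a)\sim\frac{4\pi^{2}}{N\log^{2}a},\qquad a\to\infty.
\end{equation}
In other words, $a\geq\exp\{(2\pi-o(1))/\sqrt{Nc}\}$ as $c\to0$, and the constant $2\pi$ cannot be improved. A distribution that carries little information on its scale must carry a great deal on its mean.

Let us compare two usual families with the optimum. For the Student distribution with $d>1$ degrees of freedom, the expectations given in \cite{Besson13} and $\E{\Q}=Nd/(d-1)$ yield
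\begin{equation}\label{Student}
a-1=\frac{N+1}{(d-1)(d+N+1)},\qquad1-c=\frac{N+1}{d+N+1}.
\end{equation}
The ratio of the two sides of \eqref{explicit} tends to $1$ as $d\to\infty$. Hence $1-c^{\star}(a)\sim\sqrt{(N+1)(a-1)}$ as $a\to1$, and Student distributions are nearly extremal close to the Gaussian case. They are far from it as $d\to1$, since then $a\to\infty$ while $c>1/(N+2)$. For the generalized Gaussian generator $g(q)=\exp\{-q^{s}\}$ used in \cite{Delmas26a},
\begin{equation}
c=s,\qquad a=\frac{s^{2}\,\Gamma\left(\frac{N+1}{s}\right)\Gamma\left(\frac{N-1}{s}+2\right)}{N^{2}\,\Gamma\left(\frac{N}{s}\right)^{2}}.
\end{equation}
By Stirling's formula, $s\log a$ has a positive limit as $s\to0$. Thus $c$ decreases only as $1/\log a$, against $1/\log^{2}a$ in \eqref{loglaw}.

\section{The largest CRB for EMS distributions}
We return to the estimation problem, starting with independent snapshots, for which $N=M$. From now on all generators are normalized, so that the distributions being compared have the same mean and covariance.

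Let $g$ be non-Gaussian and let $\kappa$ be such that $a_{\kappa}=a$. Then $c\geq c_{\kappa}$, and \eqref{FIM} gives
\begin{equation}\label{Loewner}
\bm{F}(g)\succeq\bm{F}(g_{\kappa})
\end{equation}
for every parametrization of $\mut$ and $\mSigma$ at once. The Gaussian FIM is the limit of $\bm{F}(g_{\kappa})$ as $\kappa\to\infty$. The supremum over all generators of the CRB on any component of $\vtheta$ is therefore a supremum over the single variable $\kappa$.

Suppose now that $\theta$ is scalar and enters both moments, i.e., $A>0$ and $B+C>0$. We can write
\begin{equation}\label{beta}
F(g)=aA+\beta c+\frac{N}{N+1}B,\qquad\beta=C+\frac{B}{N+1}.
\end{equation}
Since $\kappa/\sqrt{a_{\kappa}}=2\kappa/\lambda'(\kappa)$ increases continuously from $0$ to $\infty$, exactly one $\kappa$ satisfies
\begin{equation}\label{root}
\frac{2\kappa}{\lambda'(\kappa)}=\frac{A}{\beta}.
\end{equation}
Multiplying \eqref{identity2} by $\beta$, we obtain \textbf{the least favourable EC distribution}: for this $\kappa$ and every $g$,
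\begin{equation}\label{Fmin}
F(g)=F(g_{\kappa})+\frac{1}{N}\E{(A\Q+\beta\Q^{2})(\phi-\phi_{\kappa})^{2}}.
\end{equation}
The largest CRB is $1/F(g_{\kappa})$, it is reached by $g_{\kappa}$ alone, and its value follows from \eqref{param} and \eqref{beta}.

Thus the Gaussian distribution is never least favourable for such a parameter, while restricting attention to compound-Gaussian models loses nothing. The size of the effect depends on $A/\beta$. From $F(g)-\Fg=A(a-1)-\beta(1-c)$ and \eqref{explicit},
\begin{equation}\label{highSNR}
F(g)\geq\Fg-\frac{(N+1)\beta^{2}}{4A}.
\end{equation}
Taking $1-c=(N+1)\beta/(2A)$ in \eqref{Student} shows that this correction is asymptotically exact as $A/\beta\to\infty$. In contrast, if $B=0$ and $A/C\to0$, the ratio of the largest CRB to the Gaussian one tends to infinity, since $c$ can be made arbitrarily small.

Following Huber's saddle-point argument \cite{Huber64}, let us show that $g_{\kappa}$ also tells us what to do when $g$ is unknown. Assume $A>0$ and $B>0$. An M-estimator solves $\Psi=\sum_{t}\Psi_{t}(\bm{x}_{t},\theta)=0$, and we require each $\Psi_{t}$ to have zero mean and finite variance under every $g$. With $S$ the true score, its accuracy is measured by Godambe's information \cite{Godambe60}
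\begin{equation}
G(\Psi,g)=\frac{\E{\Psi S}^{2}}{\E{\Psi^{2}}},
\end{equation}
with $0/0=0$. This is the inverse of the usual sandwich variance. Our statement concerns $G$ itself, since the consistency of a root of $\Psi$ depends on the parametrization.

Dropping the index $j$, let $\Q_{t}=\|\z_{t}\|^{2}$ and
\begin{equation*}
D_{t}=2\Real{\bm{m}_{t}^{H}\z_{t}}+\z_{t}^{H}\bm{H}^{0}\z_{t},\qquad\Psi[f]=-\sum_{t=1}^{T}f(\Q_{t})D_{t}.
\end{equation*}
Differentiating the log-likelihood gives
\begin{equation}\label{score}
S=\Psi[\phi]-\frac{\Tr{\bm{H}}}{N}\sum_{t=1}^{T}\left[\Q_{t}\phi(\Q_{t})+N\right].
\end{equation}
The moments of the uniform distribution on the sphere \cite{Besson13} show that $\E{D_{t}\,|\,\Q_{t}}=0$ and
\begin{equation}\label{isometry}
\E{\Psi[f]^{2}}=\frac{1}{N}\E{(A\Q+\beta_{0}\Q^{2})f^{2}},\qquad\beta_{0}=\frac{B}{N+1}.
\end{equation}
In particular $\E{\Psi[\phi]^{2}}=aA+bB$, which we denote by $F_{0}(g)$. Let $\kappa$ solve \eqref{root} with $\beta_{0}$ in place of $\beta$, and let $\Psi^{\star}=\Psi[\phi_{\kappa}]$. By \eqref{growth}, its terms have finite variance under every $g$, even without fourth-order moments. It is uncorrelated with the last term of \eqref{score}. Using \eqref{isometry}, and then \eqref{Fmin} with $C=0$, we get
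\begin{equation*}
2\E{\Psi^{\star}S}-\E{(\Psi^{\star})^{2}}=F_{0}(g)-\E{\Psi[\phi-\phi_{\kappa}]^{2}}=F_{0}(g_{\kappa}).
\end{equation*}
Since $x^{2}/v\geq2x-v$ for $v>0$, it follows that $G(\Psi^{\star},g)\geq F_{0}(g_{\kappa})$ for every $g$.

Conversely, take any $\Psi$ as above and let $\bar{\Psi}_{t}(q)$ be the average of $\Psi_{t}$ over the sphere $\Q_{t}=q$. Let $v$ be smooth with compact support in $(0,\infty)$. Adding a small multiple of $v''$ to the Gaussian density of $\Q$ preserves its mass, its mean and its regularity. Hence $\int\bar{\Psi}_{t}v''=0$, and $\bar{\Psi}_{t}$ is affine almost everywhere. It must have finite variance under the Student distribution with $d=2$, for which $\E{\Q^{2}}=\infty$. It is therefore constant, and thus zero. Consequently $\E{\Psi S}=\E{\Psi\,\Psi[\phi]}$, and the Cauchy-Schwarz inequality gives $G(\Psi,g_{\kappa})\leq F_{0}(g_{\kappa})$. This establishes \textbf{the minimax property of $\Psi^{\star}$}:
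\begin{equation}\label{minimax}
\max_{\Psi}\,\inf_{g}\,G(\Psi,g)=\min_{g}\,G(\Psi^{\star},g)=F_{0}(g_{\kappa}).
\end{equation}

When $|\mSigma|$ does not depend on $\theta$, we have $C=0$ and $F_{0}=F$. This is the case for $\mSigma=P\,\bm{s}(\theta)\bm{s}(\theta)^{H}+\sigma^{2}\bm{I}_{M}$ with a steering vector $\bm{s}(\theta)$ of constant norm. A single estimating function, designed without knowing $g$, then has a sandwich variance that never exceeds the largest CRB.

\section{The largest CRB for EVS distributions}
We finally consider the EVS model, which includes compound-Gaussian snapshots sharing one texture. Its FIM for a fixed texture distribution and large $T$ was studied in \cite{Delmas26b}. The derivation of \eqref{Loewner}--\eqref{highSNR} used the model only through \eqref{FIM}, so these results hold as they stand with $N=MT$. What remains is to compare the two worst cases. We take $T\geq2$, show the dimension as a subscript, and let $b_{N}^{\star}=(N+c_{N}^{\star})/(N+1)$ be the least shape factor.

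Writing the Rayleigh quotient of $\opH$ at $wf$ and using \eqref{D}, we have
\begin{equation}
\lambda_{N}(\kappa)=\min_{f}\frac{\int\left(4N^{-1}f'^{2}+2\kappa f^{2}\cosh y\right)w^{2}\,dy}{\int f^{2}w^{2}\,dy}.
\end{equation}
Constants are not eigenfunctions of $\opD$, so the minimizer is not constant. Hence $\lambda_{N}(\kappa)$ strictly decreases with $N$, and by \eqref{cstar} so does $c_{N}^{\star}(a)$.

For the shape, take the extremal EVS distribution with mean factor $a$. Its first snapshot is compound-Gaussian, and we mark the corresponding quantities with a tilde. By \eqref{posterior}, $\tilde{\phi}(\Q_{1})=\E{\phi(\Q)\,|\,\z_{1}}$. The ratio $\Q_{1}/\Q$ is independent of $\Q$, with first two moments $1/T$ and $M(M+1)/[MT(MT+1)]$. Jensen's inequality, which is strict because $\phi$ is strictly increasing, then gives $\tilde{a}<a$ and $\tilde{b}<b_{MT}^{\star}(a)$. Also $\tilde{a}>1$, as the texture is not constant, so that $b_{M}^{\star}(a)\leq b_{M}^{\star}(\tilde{a})\leq\tilde{b}$. We obtain \textbf{the ordering of the EMS and EVS worst cases}:
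\begin{equation}\label{order}
b_{M}^{\star}(a)<b_{MT}^{\star}(a),\qquad c_{MT}^{\star}(a)<c_{M}^{\star}(a),\qquad a>1.
\end{equation}
For the same information on the mean, the EMS worst case is the less informative one on the shape of $\mSigma$, and the EVS worst case is the less informative one on its scale.

The second gap grows with $T$. By \eqref{ABC}, the least scale term in \eqref{FIM} is $MTc_{N}^{\star}(a)\,(\Tr{\bm{H}}/M)^{2}$, which is linear in $T$ for EMS data. For EVS data, set $\rho=2N\kappa$, so that the potential in \eqref{H} becomes $\rho(1-N^{-1})\cosh y+\rho^{2}(2N)^{-2}\sinh^{2}y$. Let $m(\rho)$ be the lowest eigenvalue of the modified Mathieu operator $-4d^{2}/dy^{2}+\rho\cosh y$. It is concave, and wide or narrow test functions show that $m(0^{+})=0$ and $m(\rho)/\rho\to1$ as $\rho\to\infty$.

As $N\to\infty$, we have $N\lambda_{N}(\rho/2N)\to m(\rho)$. Indeed, dropping the second term of the potential gives the lower bound, and compactly supported test functions give the upper bound. All these functions are increasing and concave in $\rho$ and vanish at $0$. The convergence is thus uniform on bounded intervals, and the maximizing $\rho$ in \eqref{cstar} stays below any $R$ with $m(R)<R\sqrt{a}$ once $N$ is large. Therefore
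\begin{equation}
\lim_{T\to\infty}MT\,c_{MT}^{\star}(a)=\sup_{\rho>0}\left[m(\rho)-\rho\sqrt{a}\right]<\infty.
\end{equation}
In the EVS worst case, the total information on the scale stays bounded however many snapshots are collected.

\section{Conclusion}
We have determined the least favourable EC distribution for a parameter that enters both the mean and the covariance. The two corrective factors of the extended Slepian-Bangs formula obey the sharp inequality \eqref{main}, whose extremal generators form a one-parameter compound-Gaussian family. For both the EMS and the EVS model, a worst-case CRB can therefore be computed from the three parts of the Gaussian FIM and one scalar eigenvalue. For independent snapshots, the same family supplies the weights of a minimax M-estimator. Extending this minimax property to problems with nuisance parameters is a natural next step.

\end{document}
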